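# A Short Proof of the Regret and Zero-Violation Guarantees of Primal-Dual Contextual Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the primal-dual contextual Bayesian optimization (PDCBO) algorithm of Xu, Jiang, Svetozarevic and Jones. Their main theorem bounds the regret against the time-varying optimum and shows that the time-average constraints are met. We give a shorter proof. It rests on the observation that the norm of the dual variable never exceeds its prescribed initial value. This follows from a one-line induction, after which each guarantee is a telescoping sum. The proof needs no relaxation to distributions, no perturbed problem, no sensitivity analysis and no case distinction.

## I. Introduction

Tuning a controller online often means minimizing an unknown cost under unknown constraints while an observed context, such as a price or the weather, keeps changing. If the constraints describe a resource that accumulates, it is enough to meet them on average. For this setting, Xu et al. [1] extended the kernelized primal-dual method of [2] to arbitrary contexts. They proved a contextual regret bound of order $\sum_i\gamma_{i,T}\sqrt T$ with zero time-average violation, where the $\gamma_{i,T}$ are maximum information gains.

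Their proof takes seven lemmas and has two strands. For the regret, the problem is relaxed to a linear program over distributions, its constraints are tightened, and the resulting change in optimal value is estimated. Liu et al. [3] use the same route for linear bandits. For the violation, the dual variable is bounded by treating large and small values separately, as in Neely and Yu [4]. Bounds on dual iterates under a Slater condition appear earlier in [5].

Other analyses are closer to ours in method. We use Neely's drift-plus-penalty inequality in its sample-path form [6]. Kim and Lee [7] charge the cost of a constraint slack directly to the size of the dual variable, as we do. They work in online convex optimization and control that size by a multi-step stochastic drift argument. Sarkar and Sinha [8] derive expected regret and violation bounds from a single inequality, for a different algorithm with finitely many actions.

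This note contributes the following.

- We show that the initialization in [1] already lies on the boundary of a ball that the dual iterates cannot leave. No overshoot has to be estimated.
- We deduce both guarantees from this one fact, so the linear programming strand disappears. The proof uses none of the lemmas of [1] and gives explicit bounds for every slack up to half the Slater margin.

## II. Problem Formulation

At step $t$, a context $z_t\in\mathcal Z\subset\mathbb R^{n_z}$ is revealed and a parameter $\theta_t\in\Theta\subset\mathbb R^{n_\theta}$ is chosen. The contexts may be selected adversarially on the basis of the past. The benchmark $\theta^*(z)$ solves

$$
\min_{\theta\in\Theta} f(\theta,z)\quad\text{subject to}\quad g_i(\theta,z)\le0,\quad i\in[N]:=\{1,\dots,N\}. \tag{1}
$$

Write $\mathcal X=\Theta\times\mathcal Z$, $x_t=(\theta_t,z_t)$, $g=(g_1,\dots,g_N)$ and $e=(1,\dots,1)\in\mathbb R^N$. We also write $g_0$ for $f$. Vector inequalities and $[\cdot]^+$ act coordinatewise, and $\|\cdot\|$ is the Euclidean norm. As in [1], the minima in (1) and in the algorithm are taken to be attained. The assumptions are those of [1].

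**Assumption 1.** The sets $\Theta$ and $\mathcal Z$ are compact.

**Assumption 2.** For $0\le i\le N$, the function $g_i$ has norm at most $C_i$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k_i$.

**Assumption 3.** A query at $x_t$ returns $y_{i,t}=g_i(x_t)+\nu_{i,t}$ for $0\le i\le N$, with i.i.d. $\sigma$-sub-Gaussian noise.

**Assumption 4.** Each kernel satisfies $k_i(x,x)\le1$ on $\mathcal X$.

**Assumption 5.** There is $\xi>0$ such that every $z\in\mathcal Z$ admits $\bar\theta(z)\in\Theta$ with $g(\bar\theta(z),z)\le-\xi e$.

The reproducing property gives $|g_i(x)|\le C_i\sqrt{k_i(x,x)}\le C_i$. With Assumption 5, this forces $\xi\le C_i$ for $i\in[N]$. We set $C=(C_1,\dots,C_N)$.

## III. Performance Metric

The contextual regret and the violation are

$$
\mathcal R_T=\sum_{t=1}^T\big(f(x_t)-f(\theta^*(z_t),z_t)\big),\qquad
\mathcal V_T=\Big\|\Big[\sum_{t=1}^Tg(x_t)\Big]^+\Big\|.
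$$

Thus $\mathcal V_T=0$ means that every constraint holds on average over the horizon.

## IV. Gaussian Process Regression

Fix a model noise variance $\rho>0$, called $\lambda$ in [1]. Let $K_{i,t}$ be the Gram matrix of $k_i$ at $x_1,\dots,x_t$, and let $v_{i,t}(x)=(k_i(x_\tau,x))_{\tau\le t}$. The posterior mean and variance are

$$
\begin{aligned}
\mu_{i,t}(x)&=v_{i,t}(x)^\top(K_{i,t}+\rho I)^{-1}y_{i,1:t},\\
\sigma_{i,t}^2(x)&=k_i(x,x)-v_{i,t}(x)^\top(K_{i,t}+\rho I)^{-1}v_{i,t}(x).
\end{aligned}
$$

The maximum information gain $\gamma_{i,t}$ is the supremum of $\frac12\ln\det(I+K_{i,t}/\rho)$ over all sequences of $t$ points of $\mathcal X$. For $\delta\in(0,1)$, define the widths and lower confidence bounds

$$
\begin{aligned}
b_{i,t}&=C_i+\sigma\sqrt{2\big(\gamma_{i,t-1}+1+\ln((N+1)/\delta)\big)},\\
\underline g_{i,t}(x)&=\max\{\mu_{i,t-1}(x)-b_{i,t}\sigma_{i,t-1}(x),\,-C_i\}.
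\end{aligned}
$$

Put $\underline f_t=\underline g_{0,t}$ and $\underline g_t=(\underline g_{i,t})_{i\in[N]}$.

The main theorem of [1] is stated conditionally on the confidence event

$$
\mathcal E:\qquad |g_i(x)-\mu_{i,t-1}(x)|\le b_{i,t}\sigma_{i,t-1}(x)\quad\text{for all }x\in\mathcal X,\ t\ge1,\ 0\le i\le N.
$$

We work on the same event, where

$$
-C_i\le\underline g_{i,t}\le g_i\le C_i
\qquad\text{and}\qquad
g_i-\underline g_{i,t}\le2b_{i,t}\sigma_{i,t-1}. \tag{2}
$$

**Remark 1.** The probability of $\mathcal E$ plays no part in the proof and is covered by a standard result. For a separable RKHS and each $i$, [9, Thm. 3.11] states that with probability at least $1-\delta'$, for all $x$ and $t$,

$$
|g_i(x)-\mu_{i,t}(x)|\le\Big(C_i+\frac{\sigma}{\sqrt\rho}\sqrt{\ln\det(I+K_{i,t}/\rho)+2\ln(1/\delta')}\Big)\sigma_{i,t}(x).
$$

Taking $\delta'=\delta/(N+1)$ gives $\Pr(\mathcal E)\ge1-\delta$ for $\rho\ge1$; see also [10, Thm. 2] for $\rho=1+2/T$. For fixed $\rho<1$, the same holds with $\sigma/\sqrt\rho$ in place of $\sigma$ in the widths. Our proof applies to either choice of widths.

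## V. Algorithm and Theoretical Guarantees

**Algorithm 1 (PDCBO [1]).** Given $\eta>0$, $\epsilon\ge0$ and $\lambda_1\ge0$, repeat for $t=1,\dots,T$:

1. Receive $z_t$.
2. *Primal update:*
$$
\theta_t\in\arg\min_{\theta\in\Theta}\big\{\underline f_t(\theta,z_t)+\eta\lambda_t^\top\underline g_t(\theta,z_t)\big\}. \tag{3}
$$
3. *Dual update:*
$$
\lambda_{t+1}=\big[\lambda_t+\underline g_t(x_t)+\epsilon e\big]^+. \tag{4}
$$
4. Query $x_t$ and update the posteriors.

Let $\gamma_T^g=(\gamma_{i,T})_{i\in[N]}$ and $b_T^g=(b_{i,T})_{i\in[N]}$, and define

$$
L=\frac{4C_0}{\eta\xi}+\frac{4\|C\|^2}{\xi},\qquad
\kappa=\max\big\{8,\sqrt{8(1+\rho)}\big\},\qquad
W_i=\kappa\, b_{i,T}\sqrt{T\gamma_{i,T}}.
$$

Constants in $\mathcal O(\cdot)$ do not depend on $T$ or on the contexts.

**Theorem 1** (cf. [1, Thm. 1]). *Suppose that Assumptions 1–5 hold, that $\mathcal E$ occurs, and that $\|\gamma_T^g\|/\sqrt T\to0$. Run Alg. 1 with $\eta=1/\sqrt T$, $\lambda_1=Le$ and*

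$$
\epsilon=\frac{\sqrt{NL^2+4C_0/\eta+4\|C\|^2}+\kappa\|b_T^g\|\sqrt{T\|\gamma_T^g\|}}{T}. \tag{5}
$$

*Then $\epsilon=\mathcal O(\|\gamma_T^g\|/\sqrt T)$, and whenever $T$ is large enough that $\epsilon\le\xi/2$,*

$$
\mathcal R_T=\mathcal O\Big(\sum_{i=0}^N\gamma_{i,T}\sqrt T\Big)\qquad\text{and}\qquad\mathcal V_T=0.
$$

*More precisely, with the same $\eta$ and $\lambda_1$, every $\epsilon\in[0,\xi/2]$ gives*

$$
\mathcal R_T\le W_0+\tfrac12\eta NL^2+\eta NLT\epsilon+2\eta T\|C\|^2, \tag{6}
$$

$$
\sum_{t=1}^Tg_i(x_t)\le W_i+(\sqrt N-1)L-T\epsilon,\qquad i\in[N]. \tag{7}
$$

***Proof Sketch.*** Comparing $\theta_t$ with the Slater point shows that $\|\lambda_t\|\le\|\lambda_1\|$ for all $t$. Comparing it with $\theta^*(z_t)$ and summing gives (6). Summing the dual update gives (7). The terms $W_i$ pay for replacing the lower confidence bounds by the true functions. The Appendix contains the full proof, and Tab. I relates it to the original one.

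**Table I.** Comparison of the two proofs.

| Step | In [1] | Here |
|---|---|---|
| Learning cost | Quoted (Lem. 2) | Proved (Lem. 1) |
| Dual bound | Decrease above a threshold, then a two-case induction with overshoot (Lems. 6, 7) | One-line induction (10) |
| Cost of the slack | Relaxed and perturbed programs, sensitivity estimate (Prop. 1, Lem. 3) | No separate step |
| Regret | Four-term decomposition (Lems. 4, 5) | Sum of (8) |
| Violation | Sum of the dual update (Lem. 8) | The same |

**Remark 2.** Formula (5) is the slack of [1], subject to two clarifications.

*The widths.* In [1] the width $b_{i,t}$ is written $\beta_{i,t}^{1/2}$, but the slack is printed with $\beta_{i,T}$. The proof there and the stated order of $\epsilon$ both treat this symbol as the width, as does the authors' later paper [11]. We follow that reading. If the squares are taken literally, the slack only increases once the widths are at least $1$. Then (6) and (7) give the same conclusions under the stated condition $\epsilon=\mathcal O(\|\gamma_T^g\|/\sqrt T)\le\xi/2$.

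*The constant.* In [1] the constant $\kappa$ is $8$. It comes from a variance estimate imported from [10], where $\rho=1+2/T$. Our $\kappa$ equals $8$ for all $\rho\le7$, which includes that value and the one used in the experiments of [1]. Sec. VI shows that $8$ cannot be kept for all $\rho$.

**Remark 3.** By (7), zero violation already follows from $T\epsilon\ge(\sqrt N-1)L+\max_{i\in[N]}W_i$. With one constraint, the slack therefore only has to cover the learning cost $W_1$.

## VI. Example

This example explains the dependence of $\kappa$ on $\rho$ and is not used in the proof. Take $\Theta=\{-1,1\}$, $\mathcal Z=[0,1]$, $N=1$, $k_0=k_1=\theta\theta'$, $g=\theta=-f$ and $\sigma=0$. Let $C_0=C_1=\xi=1$, so that all widths equal $1$. Set $\rho=10^6$ and $T=10^4$, and use $8$ instead of $\kappa$ in (5). Then $L=404$, $\gamma_{1,T}=\frac12\ln1.01$ and $\epsilon<0.05<\xi/2$.

With $a_t=(t-1)/(t-1+\rho)$, we have $\mu_{1,t-1}=a_t\theta=-\mu_{0,t-1}$ and $\sigma_{i,t-1}^2=1-a_t$, so $\mathcal E$ holds. For $2\le t\le T$, omitting the context,

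$$
\underline f_t(1)=\underline g_t(-1)=-1,\qquad
\underline f_t(-1)=\underline g_t(1)=h_t:=a_t-\sqrt{1-a_t}\in(-1,-0.98).
$$

Hence $\lambda_{t+1}\le[\lambda_t-0.9]^+$, which also holds at $t=1$, and so $\eta\lambda_t<1$ for $t>400$. The objective in (3) at $\theta=1$ minus its value at $\theta=-1$ is $(\eta\lambda_t-1)(1+h_t)$. Thus $\theta_t=1$ for $t>400$, and $\mathcal V_T\ge9200$.

## VII. Conclusion

With its prescribed initialization, PDCBO keeps the dual variable in the ball of radius $\|\lambda_1\|$. This one bound controls both the constraint violation and the regret caused by the slack, so the algorithm can be compared directly with the optimum of the original problem.

## Appendix

Throughout, Assumptions 1–5 and $\mathcal E$ hold, $\lambda_1=Le$, and $0\le\epsilon\le\xi/2$. We begin with the learning cost. The argument is the standard one of [12], included for completeness.

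**Lemma 1.** *For $0\le i\le N$, we have $\sum_{t=1}^T\big(g_i(x_t)-\underline g_{i,t}(x_t)\big)\le W_i$.*

*Proof.* Put $w_t=\sigma_{i,t-1}(x_t)\le1$. By the Schur complement formula, appending $x_t$ multiplies $\det(I+K_{i,t-1}/\rho)$ by $1+w_t^2/\rho$. In particular, $\gamma_{i,t}$ and $b_{i,t}$ are nondecreasing in $t$. Since $\ln(1+u)\ge u/(1+u)$,

$$
2\gamma_{i,T}\ge\sum_{t=1}^T\ln(1+w_t^2/\rho)\ge\frac1{1+\rho}\sum_{t=1}^Tw_t^2.
$$

By (2) and Cauchy–Schwarz, the sum in the lemma is at most $2b_{i,T}\sum_tw_t\le2b_{i,T}\sqrt{2(1+\rho)T\gamma_{i,T}}\le W_i$. ∎

Now write $q_t=\|\lambda_t\|$. By (2) and $\epsilon\le C_i$, we have $\|\underline g_t(x_t)+\epsilon e\|\le2\|C\|$. Taking positive parts does not increase the norm, so (4) gives

$$
q_{t+1}^2-q_t^2\le2\lambda_t^\top\underline g_t(x_t)+2\epsilon\,e^\top\lambda_t+4\|C\|^2.
$$

If $\theta\in\Theta$ satisfies $g(\theta,z_t)\le-se$, then (3), (2) and $\lambda_t\ge0$ give

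$$
\underline f_t(x_t)+\eta\lambda_t^\top\underline g_t(x_t)\le f(\theta,z_t)-\eta s\,e^\top\lambda_t.
$$

Eliminating $\lambda_t^\top\underline g_t(x_t)$ yields the drift-plus-penalty inequality

$$
q_{t+1}^2-q_t^2\le\frac2\eta\big(f(\theta,z_t)-\underline f_t(x_t)\big)+2(\epsilon-s)\,e^\top\lambda_t+4\|C\|^2. \tag{8}
$$

**Lemma 2.** *For $1\le t\le T+1$, we have $q_t\le q_1=\sqrt NL$.*

*Proof.* Take $\theta=\bar\theta(z_t)$ and $s=\xi$ in (8). The difference of objective values is at most $2C_0$, while $2(\epsilon-\xi)\le-\xi$ and $e^\top\lambda_t\ge q_t$. By the definition of $L$,

$$
q_{t+1}^2\le q_t^2+\xi(L-q_t). \tag{9}
$$

Also $\xi\le L\le q_1$, because $\xi\le\|C\|$. So if $q_t\le q_1$, then

$$
q_{t+1}^2\le q_t^2+\xi(q_1-q_t)\le q_1q_t+q_1(q_1-q_t)=q_1^2, \tag{10}
$$

and the claim follows by induction. ∎

### A. Bound Cumulative Regret

Take $\theta=\theta^*(z_t)$ and $s=0$ in (8). Lem. 2 gives $e^\top\lambda_t\le\sqrt Nq_t\le NL$, so

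$$
\underline f_t(x_t)-f(\theta^*(z_t),z_t)\le\frac\eta2\big(q_t^2-q_{t+1}^2\big)+\eta NL\epsilon+2\eta\|C\|^2.
$$

Summing over $t$ and adding Lem. 1 with $i=0$ proves (6).

### B. Bound Cumulative Violation

By (4), $\underline g_t(x_t)+\epsilon e\le\lambda_{t+1}-\lambda_t$. Summing coordinate $i$ and applying Lem. 2 gives

$$
\sum_{t=1}^T\underline g_{i,t}(x_t)+T\epsilon\le q_{T+1}-L\le(\sqrt N-1)L.
$$

Adding Lem. 1 proves (7).

### C. Proof of Thm. 1

It remains to insert the slack (5). It satisfies $T\epsilon\ge\sqrt NL+W_i$ for every $i\in[N]$, so (7) gives $\mathcal V_T=0$.

Since $g_1\ne0$, the kernel $k_1$ is nonzero, and so $\|\gamma_T^g\|\ge\gamma_{1,1}>0$. Together with $L=\mathcal O(\sqrt T)$ and $b_{i,T}=\mathcal O(1+\sqrt{\gamma_{i,T}})$, this gives $T\epsilon=\mathcal O(\|\gamma_T^g\|\sqrt T)$. In particular, $\epsilon\to0$. Finally, $\eta L=\mathcal O(1)$, so (6) becomes

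$$
\mathcal R_T=\mathcal O\big((1+\gamma_{0,T})\sqrt T+T\epsilon\big)=\mathcal O\Big(\sum_{i=0}^N\gamma_{i,T}\sqrt T\Big).\qquad∎
$$

**Remark 4.** The coefficient of $T\epsilon$ in [1, Lem. 5] is $2C_0/\xi$, which does not involve $N$. The theorem does not need this refinement, but it also follows from (8). Add the two instances of (8) used above, with the weights of [1, Lem. 3]: $\epsilon/\xi$ for $\bar\theta(z_t)$ and $1-\epsilon/\xi$ for $\theta^*(z_t)$. The terms in $e^\top\lambda_t$ cancel, and the averaged objective value is at most $f(\theta^*(z_t),z_t)+2C_0\epsilon/\xi$. Summing as in Sec. A gives (6) with $2C_0T\epsilon/\xi$ in place of $\eta NLT\epsilon$.
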